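# CHATTERING INDUCED BY A FINITE LIFESPAN IN AGE-STRUCTURED CONTROL WITH A STATE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear-quadratic birth control problem for a time-invariant, age-structured abstract parabolic equation with maximal age $A$. One integral state constraint is imposed on $[A,T]$. The contribution of a cohort to the constraint behaves like a positive multiple of $a^{q-1}$ at birth and of $(A-a)^{p-1}$ at the maximal age, and the order $s=\min(p,q)$ lies in $(1,2]$. Let $N=\lfloor 1/(s-1)\rfloor$ and assume $N|p-q|\le s-1$, strictly if $s=2$. We prove that, for a generic smooth or analytic bound, an optimal trajectory has infinitely many junction points whenever the constraint is inactive at $A$ and $T$ and some times $t,t+A,\dots,t+NA$ are all interior to boundary arcs. The latter conditions hold on a nonempty open set of bounds if $T>(N+1)A$. When $s<2$, and either $p=q$ or $1/(s-1)$ is not an integer, the result is sharp: stable solutions with a single boundary arc exist for lengths arbitrarily close to $NA$, and with no restriction on the length if $N|p-q|>s-1$.

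**Keywords.** Age-structured systems, optimal control, state constraints, junction conditions, chattering

**AMS subject classifications.** 49K20, 49K21, 49N60, 92D25, 45E10

## 1. Introduction

First order optimality conditions for age-structured systems go back to [6, 9]. Mixed constraints are treated in [15]. Bonnans and Gianatti [2] obtain such conditions for abstract parabolic dynamics, on a horizon longer than the lifespan, when weighted integrals of the population are bounded at every time. Their multipliers are measures, and the structure of the set where a constraint is active is left undetermined.

For ordinary differential equations, much of the theory beyond first order conditions depends on this structure. The no-gap second order conditions and the analysis of the shooting algorithm in [3] assume finitely many junction points. Whether this is reasonable depends on the order of the constraint. Stable boundary arcs exist at orders one and two. From order three on, the junction conditions of [13] are overdetermined, and Robbins [16] showed that a boundary arc may be reached through infinitely many contacts. This behavior is called chattering. Constraints of integer order for integral equations are studied in [1], and time-dependent constraints for parabolic equations in [4].

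Here we show that a finite lifespan changes this picture. For linear-quadratic birth control of a time-invariant system, a single constraint can cause generic chattering at every order $s\in(1,2]$. What matters is the number of lifespans during which the population is held at its bound, and the critical number is

$$N=\Big\lfloor\frac1{s-1}\Big\rfloor .$$

As an illustration, take $y_t+y_a=0$, $y(t,0)=u(t)$, a quadratic control cost, and the constraint

$$\int_0^A\big(a(A-a)\big)^{s-1}y(t,a)\,da\le M(t),\qquad t\in[A,T].$$

Suppose that the constraint is inactive at $A$ and $T$. For generic $M$, a solution with finitely many junction points has no boundary arc longer than $NA$ (Theorem 6.1). If an exceptional solution has such an arc, and its multiplier has full support in the contact set, then generic small perturbations of $M$ produce infinitely many junction points (Theorem 6.3). For $s<2$, there are stable arcs of length arbitrarily close to $NA$ (Theorem 7.1). For the second order weight $a(A-a)$, chattering is thus forced after one lifespan. We also allow different exponents at the two ends of life, and determine, for $1/(s-1)\notin\mathbb N$, exactly how much they may differ.

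The mechanism is as follows. At a nondegenerate exit point $\tau$ the multiplier is unbounded. The finite lifespan repeats this singularity at the active times $\tau-A,\tau-2A,\dots$. We call these times echoes, a term used in vintage capital theory [5]. On the left of the $l$-th echo the singularity carries the factor $\sin(\pi(l+1)(s-1))$, which for $s<2$ first becomes negative at $l=N$. Since multipliers are nonnegative, such an exit is impossible.

Several tools are classical: the folding of delays into a vector system [10], Wiener–Hopf factorization [8], and De Giorgi's iteration. The regularity in Proposition 3.2(iii) is the analogue of the $H^{1+s}$ regularity proved in [7] for the obstacle problem for $(-\Delta)^s$, $1<s<2$. We know of no earlier result relating chattering to the number of lifespans spent on the boundary. The bilinear distributed controls of [2] are not covered here.

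Section 2 introduces the problem, and Section 3 its optimality condition. In Section 4 we compute the echoes of an exit point. Section 5 shows that, generically, junction points are nondegenerate and are not echoes of each other. We deduce chattering in Section 6 and prove sharpness in Section 7. Standard facts on Fourier multipliers are collected in the Appendix.

## 2. Optimal control problem

Fix a separable Gelfand triple $(V,H,V^*)$ and $0<A<T$, and set $J:=[A,T]$. Given a target $u_d\in L^2(0,T)$ and a bound $M\in C^\infty(J)$, we consider

$$\min_{u\in L^2(0,T)}\ \frac12\int_0^T(u-u_d)^2\,dt \tag{1}$$

subject to

$$\begin{cases} y_t+y_a+\mathcal A(a)y=0, & \text{in }(0,T)\times(0,A),\\ y(0,a)=y_0(a), & a\in(0,A),\\ y(t,0)=\Big(u(t)+\int_0^A(c(a),y(t,a))_H\,da\Big)b, & t\in(0,T),\\ z[u](t):=\int_0^A(\xi(a),y(t,a))_H\,da\le M(t), & t\in J.\end{cases} \tag{2}$$

Here $b\in H$ is the profile of newborns and $y_0,c,\xi\in L^2(0,A;H)$. The map $\mathcal A:(0,A)\to L(V,V^*)$ is measurable, uniformly bounded and uniformly semicoercive, as in [2]. The constraint applies once the initial population has left the system.

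Let $Y$ solve $\dot Y+\mathcal A(a)Y=0$, $Y(0)=b$. Define

$$k(a):=(\xi(a),Y(a))_H,\qquad w(a):=(c(a),Y(a))_H,$$

both extended by zero outside $(0,A)$. The birth rate $B$, defined by $y(t,0)=B(t)b$, is the unique solution of a renewal equation $B=u+B_0+w*B$, where $B_0$ accounts for the initial population. The state is then given by [2, Theorem 3.7], and $y(t,a)=B(t-a)Y(a)$ for $t>a$. Hence $z[u]=k*B$ on $J$.

The following assumptions hold throughout.

**(H1)** $k(a)=a^{q-1}(A-a)^{p-1}\kappa(a)$, where $\kappa\in C^\infty([0,A])$, $\kappa(0)>0$, $\kappa(A)>0$, and $1<\min(p,q)\le2$.

**(H2)** $w\in C_c^\infty(0,A)$ and $z[u_d]\in C^\infty(J)$.

The second condition in (H2) follows from the first if $u_d$ is smooth and either $c=0$ or $y_0=0$. We set

$$s:=\min(p,q),\qquad \delta:=|p-q|,\qquad N:=\lfloor1/(s-1)\rfloor\ge1. \tag{3}$$

The output has $s$ more derivatives than the control, and we call $s$ the *order* of the constraint.

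*Example 2.1.* Consider the Fokker–Planck model with zero boundary flux of [2, Section 4.3], with time-independent coefficients and a smooth mortality rate depending only on age. Let $b$ have positive mass and take $\xi(a,x)=a^{q-1}(A-a)^{p-1}$. Then $k$ has the form in (H1), with $\kappa(a)$ the surviving mass, whatever the drift and diffusion. The factor $(A-a)^{p-1}$ can also be read as the survival probability for an additional mortality rate $(p-1)/(A-a)$.

For the optimal control $u$, let $g:=M-z[u]$ be the *slack* and $\mathcal C:=\{t\in J:g(t)=0\}$ the *contact set*. The points of $\partial\mathcal C$ are the *junction points*. A component of $\mathcal C$ of positive length is a *boundary arc*, and its right endpoint is an *exit point*. We say that $M$ is of *finite type* if $\partial\mathcal C$ is finite and $A,T\notin\mathcal C$.

Let $X$ be any Fréchet space continuously and densely embedded in $C^\infty(J)$. Examples are $C^\infty(J)$ and the space of entire functions that are real on $\mathbb R$.

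*Definition 2.2.* A closed set $\Sigma\subset X$ is *thin* if, for some finite-dimensional subspace $X_0$, the set $\Sigma\cap(M+X_0)$ is Lebesgue null in $M+X_0$ for every $M\in X$. A property holds for *generic* $M\in X$ if it holds outside a countable union of thin sets.

A generic property holds on a set that is both residual and prevalent in the sense of [12].

## 3. Optimality condition

We use the symbol classes $S^r$, the norms $\|\cdot\|_r$ and the spaces $H^r_\Lambda$, $H^r(\Lambda)$ defined in the Appendix. A symbol and its Fourier multiplier are denoted by the same letter.

### 3.1. Preliminary results

Using a smooth partition of unity, write $k=k_0+k_1(\cdot-A)$, with $k_0$ supported in $[0,2A/3]$ and $k_1$ in $[-2A/3,0]$. By (H1), $\alpha:=\hat k_0$ and $\beta:=\hat k_1$ are symbols, and for $|\omega|\ge1$,

$$\alpha=\alpha_0(i\omega)^{-q}(1+S^{-1}),\qquad \beta=\beta_0(-i\omega)^{-p}(1+S^{-1}),\qquad \alpha_0,\beta_0>0. \tag{4}$$

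Let $\check k(x):=k(-x)$ and $K_0:=k*\check k$. This kernel is even and smooth outside $\{0,\pm A\}$, and

$$\hat K_0=|\alpha|^2+|\beta|^2+e^{-i\omega A}\beta\bar\alpha+e^{i\omega A}\bar\beta\alpha. \tag{5}$$

Define $G:L^2(0,T)\to H^s(J)$ by $Gu:=z[u]-z[0]$, and set $K:=GG^*$.

**Lemma 3.1.** *We have $K\nu=K_0*\nu+R\nu$ on $J$, where $R$ has a kernel in $C^\infty(J\times J)$. There is $c_0>0$ such that*

$$\langle\nu,K_0*\nu\rangle\ge c_0\|\nu\|_{-s}^2,\qquad \langle\nu,K\nu\rangle\ge c_0\|\nu\|_{-s}^2,\qquad \nu\in H^{-s}_J. \tag{6}$$

*Proof.* The resolvent $\rho:=w+w*w+\cdots$ is smooth on $\mathbb R$ and vanishes on $(-\infty,0]$. We have $Gu=(k+k*\rho)*u$, so the kernel of $K$ is

$$\int_0^T(k+k*\rho)(t-r)\,(k+k*\rho)(t'-r)\,dr.$$

For $t\in J$, the support of $k(t-\cdot)$ lies in $[0,T]$. Thus the product of the two factors $k$ contributes $K_0(t-t')$. The other terms are smooth because $k*\rho$ is smooth.

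Replacing $k$ by $k(A-\cdot)$ leaves $K_0$ unchanged. To prove the first inequality we may therefore assume $s=q\le p$. Let $D^q$ be the causal fractional derivative, with symbol $(i\omega)^q$. On $L^2(0,T)$, convolution with $D^qk_0$ is $\alpha_0\,\mathrm{Id}$ plus a Volterra operator with bounded kernel, so it has a bounded causal inverse. Convolution with $D^qk_1(\cdot-A)$ is bounded, since $p\ge q$, and delays supports by at least $A/3$. A finite Neumann series then shows that convolution with $D^qk$ is invertible on $L^2(0,T)$.

Extend $h\in H^s(J)$ boundedly to an element of $H^s$ vanishing for $t\le A/2$. Applying the above inverse to $D^qh$ gives $v$ with $k*v=h$ on $J$ and $\|v\|_{L^2}\le C\|h\|_{H^s(J)}$. Hence

$$|\langle\nu,h\rangle|\le C\|\check k*\nu\|_{L^2}\|h\|_{H^s(J)},$$

which is the first inequality. The second follows because $G^*\nu$ is the image of $\check k*\nu$ under the adjoint of the invertible operator $v\mapsto v+\rho*v$. $\square$

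### 3.2. The multiplier

From now on, $m:=M-z[u_d]$.

**Proposition 3.2.** *(i) Problem (1)–(2) has a unique solution, $u=u_d-G^*\mu$. Here $\mu$ is the unique measure on $J$ such that*

$$g=m+K\mu\ge0,\qquad \mu\ge0,\qquad \langle\mu,g\rangle=0. \tag{7}$$

*(ii) The map $M\mapsto(\mu,g)\in H^{-s}\times H^s(J)$ is Lipschitz for the $H^s(J)$ norm.*

*(iii) If $A,T\notin\mathcal C$, then $\mu\in H^{1-s}$ and $g\in H^{1+s}(J)$.*

*Proof.* By (6), $G$ is onto $H^s(J)$, so Slater's condition holds in $C(J)$. The problem is strongly convex, and (7) is its necessary and sufficient Kuhn–Tucker system.

For solutions $(\mu,g)$ and $(\tilde\mu,\tilde g)$ of (7) with data $m$ and $\tilde m$, we have $\langle\mu-\tilde\mu,g-\tilde g\rangle\le0$. By (6),

$$c_0\|\mu-\tilde\mu\|_{-s}\le\|m-\tilde m\|_{H^s(J)}.$$

This proves (i) and (ii).

For (iii), extend $m+R\mu$ to $h\in C_c^\infty(\mathbb R)$, and extend $g$ as $h+K_0*\mu$. Let $\nabla_rv:=v(\cdot+r)-v$. For small $r$, the translates of $\mu$ are supported in $J$, so $\langle\nabla_r\mu,\nabla_rg\rangle\le0$. Thus $c_0\|\nabla_r\mu\|_{-s}\le\|\nabla_rh\|_s\le C|r|$. This gives $\mu\in H^{1-s}$, and then $g\in H^{1+s}$. $\square$

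## 4. Echoes of a junction point

In this section we study the linear relation $g=h+K\nu$ near a sequence of times spaced by $A$. No sign condition is imposed.

If $p\ne q$, put $\varepsilon:=\min(\delta,1/2)$. If $p=q$, fix $\varepsilon\in(0,1)$, with $\varepsilon>s-1$ when $s<2$.

### 4.1. The local system

A *window* consists of:

- open intervals $U''\Subset U'\Subset U$, with $|U|<A$;
- a cutoff $\chi\in C_c^\infty(U;[0,1])$ equal to one on $U'$;
- a set of consecutive integers $I=\{j_-,\dots,j_+\}\ni0$, with $U+jA\subset J$ for $j\in I$.

For a function or distribution $v$, write $v_j:=\chi\,v(\cdot+jA)$ and $\mathbf v:=(v_j)_{j\in I}$. A pair $(h,\nu)\in C^\infty(J)\times H_J^{-s}$ is *adapted* to the window if $\nu$ vanishes on $U+(j_--1)A$ and on $U+(j_++1)A$.

Let $\mathbf K(\omega)$ be the tridiagonal matrix indexed by $I$ with entries

$$\mathbf K_{jj}=|\alpha|^2+|\beta|^2+e^{-\omega^2},\qquad \mathbf K_{j,j-1}=E:=\beta\bar\alpha,\qquad \mathbf K_{j,j+1}=\bar E.$$

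The Gaussian term is smoothing and only ensures invertibility at low frequencies. For $x\in\mathbb C^I$, extended by zero,

$$x^*\mathbf Kx=\sum_{j\in\mathbb Z}|\alpha x_j+\beta x_{j-1}|^2+e^{-\omega^2}|x|^2.$$

Solving recursively from the left if $|\alpha|\ge|\beta|$, and from the right otherwise, bounds the sum below by $c\max(|\alpha|,|\beta|)^2|x|^2$. Hence all eigenvalues of $\mathbf K$ are comparable to $(1+\omega^2)^{-s}$. The inverse $\mathbf P=(P_{ij})$ has entries in $S^{2s}$, and

$$\langle\mathbf P\mathbf v,\mathbf v\rangle\ge c\|\mathbf v\|_s^2. \tag{8}$$

Given $(h,\nu)$, set $g:=h+K\nu$ and define $\mathbf f=(f_j)_{j\in I}$ by

$$\boldsymbol\nu=\mathbf P\mathbf g+\mathbf f. \tag{9}$$

**Lemma 4.1.** *For adapted pairs, $\mathbf f$ is smooth on $U'$. For every integer $r\ge0$ and compact $Q\subset U'$,*

$$\|\mathbf f+\mathbf P\mathbf h\|_{-s}+\|\mathbf f+\mathbf P\mathbf h\|_{C^r(Q)}\le C\|\nu\|_{-s}. \tag{10}$$

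*Proof.* Put $\mathbf v:=\mathbf g-\mathbf h-\mathbf K\boldsymbol\nu$, so that $\|\mathbf v\|_s\le C\|\nu\|_{-s}$. Let $\nu^\chi:=\sum_{j\in I}\chi(\cdot-jA)\nu$. Then $\nu-\nu^\chi$ vanishes on $U'+jA$ for $j_--1\le j\le j_++1$. Its contribution to $\mathbf v$ on $Q$ therefore involves only the smooth part of the kernel of $K$. By (5) and $|U|<A$, the contribution of $\nu^\chi$ differs on $U'$ from $\mathbf K\boldsymbol\nu$ by an operator with smooth kernel. Thus $\|\mathbf v\|_{C^r(Q)}\le C\|\nu\|_{-s}$ for all $r$ and $Q$. Since $\mathbf f+\mathbf P\mathbf h=-\mathbf P\mathbf v$, pseudolocality gives (10). $\square$

Let $\Delta_n$ be the determinant of the above tridiagonal matrix of size $n$, with $\Delta_0=1$. By (4) and the eigenvalue bounds, $\Delta_n=c_n|\omega|^{-2sn}(1+S^{-\varepsilon})$ for $|\omega|\ge1$, with $c_n>0$. Cramer's rule gives

$$P_{00}=\frac{\Delta_{j_+}\Delta_{|j_-|}}{\Delta_{|I|}},\qquad \frac{P_{l0}}{P_{00}}=(-E)^l\frac{\Delta_{j_+-l}}{\Delta_{j_+}},\qquad \frac{P_{-l,0}}{P_{00}}=(-\bar E)^l\frac{\Delta_{|j_-|-l}}{\Delta_{|j_-|}}, \tag{11}$$

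for $l\ge0$ and indices in $I$. Let $P_{00}=L_+L_-$ be the factorization of Lemma A.1, and let $\ell$ be the kernel of $L_+^{-1}$. We define the *switching function*

$$\Psi:=-L_-^{-1}f_0.$$

By (10) and pseudolocality, for adapted pairs and compact $Q\subset U'$,

$$\|\Psi-L_-^{-1}(\mathbf P\mathbf h)_0\|_{L^2}+\|\Psi-L_-^{-1}(\mathbf P\mathbf h)_0\|_{C^r(Q)}\le C\|\nu\|_{-s}. \tag{12}$$

### 4.2. Expansion at an exit point

For $j\in I$, define a distribution $\sigma_j$ and an exponent $\gamma_j$ by

$$\hat\sigma_j:=\frac{P_{j0}}{L_+(1+i\omega)^2},\qquad \gamma_j:=2-s+|j|\delta.$$

By (11), $\hat\sigma_j\in S^{-\gamma_j}$.

**Proposition 4.2.** *Let $(h,\nu)$ be adapted, with $\nu\in H^{1-s}$, and let $\tau\in U''$. Assume that*

- *$g=0$ on $U+jA$ for $j\in I\setminus\{0\}$;*
- *$g=0$ on $U\cap(-\infty,\tau)$ and $\nu=0$ on $U\cap(\tau,\infty)$.*

*Then $\Psi(\tau)=0$, and on $U''$ we have*

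$$g(t)=\int_\tau^t\ell(t-t')\Psi(t')\,dt'\qquad(t>\tau), \tag{13}$$

$$\nu_j=\Psi'(\tau)\,\sigma_j(\cdot-\tau)+r_j\qquad(j\in I). \tag{14}$$

*Here $r_j\in L^2(U'')$, and $r_j\in L^\infty(U'')$ if $\gamma_j>0$. These norms of $r_j$, and the $C^1(\overline{U''})$ norm of $\Psi$, tend to zero as $(h,\nu)\to0$ in $C^\infty(J)\times H^{-s}$, uniformly in $\tau$.*

*Proof.* Equation (9) reads $\nu_j=P_{j0}g_0+f_j$. For $j=0$ it gives

$$\Psi=L_+g_0-L_-^{-1}\nu_0.$$

The two terms belong to $L^2$ and are supported in $[\tau,\infty)$ and $(-\infty,\tau]$, respectively. Hence $L_+g_0=\Psi\mathbf 1_{(\tau,\infty)}$, which proves (13). Since $g_0\in H^{1+s}$, this function belongs to $H^1$, so $\Psi(\tau)=0$.

Subtract $\Psi'(\tau)(t-\tau)_+e^{-(t-\tau)}$ from $\Psi\mathbf 1_{(\tau,\infty)}$. Split the difference using a cutoff supported in $U'$ and equal to one near $\overline{U''}$. The first piece is smooth on each side of $\tau$ and is $O((t-\tau)^2)$, so its Fourier transform is $O((1+|\omega|)^{-3})$. The second piece belongs to $L^2$ and vanishes near $\overline{U''}$.

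Now apply $P_{j0}L_+^{-1}\in S^{2-\gamma_j}$. The subtracted term gives $\Psi'(\tau)\sigma_j(\cdot-\tau)$. The first piece gives a function with Fourier transform $O((1+|\omega|)^{-1-\gamma_j})$. The second gives a function that is smooth near $\overline{U''}$, as is $f_j$. This proves (14). The last assertion follows from (10) and (12). $\square$

Since $\ell(x)\sim c\,x^{s-1}$ with $c>0$, formula (13) also gives, for some $c'>0$,

$$g(t)=(t-\tau)^{s+1}\big(c'\Psi'(\tau)+o(1)\big),\qquad t\downarrow\tau. \tag{15}$$

### 4.3. Sign of the echoes

We shall use the following conditions.

**(H3)** $N\delta\le s-1$, with strict inequality if $s=2$.

**(H4)** $s<2$, and either $p=q$ or $1/(s-1)\notin\mathbb N$.

Condition (H3) always holds when $p=q$.

**Lemma 4.3.** *(i) Assume (H3), and let $j\in\{1,-N\}\cap I$. If $p=q=2$, then $\sigma_j$ is a negative Dirac mass plus an integrable function. Otherwise $\gamma_j>0$, and $\sigma_j$ tends to $-\infty$ on at least one side of $0$.*

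*(ii) Assume (H4). Then every $\sigma_j$ is integrable, and $\sigma_0(x)\to+\infty$ as $x\uparrow0$. If $-l\in I$ with $l\ge1$, and either $l<N$ or $N\delta>s-1$, then $\sigma_{-l}$ is bounded below.*

*Proof.* By (4), the argument of $-E$ tends to $\pi(s-1+\delta/2)$ as $\omega\to+\infty$. Thus (11) gives, for $\omega\ge1$ and some $C_j>0$,

$$\hat\sigma_j=C_j\,\omega^{-\gamma_j}e^{i\varphi_j}+S^{-\gamma_j-\varepsilon},\qquad \varphi_j:=\frac\pi2(2-s)+\pi j\Big(s-1+\frac\delta2\Big). \tag{16}$$

Suppose $0<\gamma_j\le1$. By (A4), $\sigma_j(x)$ is a positive constant times $|x|^{\gamma_j-1}(b_j^\pm+o(1))$ as $x\to0^\pm$, where $b_j^\pm=\sin(\pi\gamma_j/2\mp\varphi_j)$. When $\gamma_j=1$, the power is replaced by $\log(1/|x|)$. Substitution yields

$$\begin{aligned} b_{-l}^-&=\sin\big(\pi(l+1)(s-1)\big),& b_{-l}^+&=\sin\big(\pi l(s-1+\delta)\big),\\ b_1^-&=-\sin(\pi\delta),& b_1^+&=-\sin\big(\pi(s-1)\big).\end{aligned} \tag{17}$$

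(i) By (H3), $\gamma_1\le\gamma_{-N}\le1$. If $s<2$, then $1<(N+1)(s-1)<2$, so $b_{-N}^-<0$. Also $b_1^+<0$. If $s=2$ and $0<\delta<1$, then $N=1$ and $b_{-1}^+=b_1^-=-\sin(\pi\delta)<0$. If $p=q=2$, then (16) reads $\hat\sigma_{\pm1}=-C_{\pm1}+S^{-\varepsilon}$.

(ii) All $\gamma_j$ are positive, and $b_0^->0$. If $\gamma_{-l}>1$, then $\sigma_{-l}$ is bounded. This covers every $l\ge N$ when $N\delta>s-1$.

It remains to consider $1\le l<N$ with $l\delta\le s-1$. In this case

$$0<l(s-1+\delta)\le(l+1)(s-1)\le N(s-1)\le1.$$

If $1/(s-1)\notin\mathbb N$, the last inequality is strict, so both $b_{-l}^\pm$ are positive. If $p=q$, both are nonnegative, and the remainder in (16) has a bounded inverse transform because $\gamma_{-l}+\varepsilon>1$. $\square$

## 5. Generic junction points

A negative echo could be cancelled by another junction point, or its amplitude $\Psi'(\tau)$ could vanish. We now show that both possibilities are exceptional.

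### 5.1. Junction points that differ by a multiple of $A$

Let $\Lambda\subset(A,T)$ be a disjoint union of $n$ compact intervals of positive length and of $n'$ points $t_1,\dots,t_{n'}$. We require $n'=0$ if $s\le3/2$. Let $\Lambda_0$ be the union of the intervals, and set

$$\Gamma h:=\big(h|_{\Lambda_0},(h(t_i),h'(t_i))_{i\le n'}\big)\in\mathcal Y:=H^{1+s}(\Lambda_0)\times\mathbb R^{2n'}.$$

The $2n+n'$ points of $\partial\Lambda$ fall into $d$ classes modulo $A$. Choose smooth $A$-periodic functions $\zeta_1,\dots,\zeta_d$, with $\zeta_i=1$ near the $i$-th class and $\zeta_i=0$ near the other classes. For small $\theta\in\mathbb R^d$, put

$$\Phi_\theta(t):=t+\sum_i\theta_i\zeta_i(t),\qquad \Gamma_\theta h:=\Gamma(h\circ\Phi_\theta),\qquad F_\theta\nu:=\Gamma_\theta K(\Phi_\theta)_*\nu,$$

where $(\Phi_\theta)_*$ is the push-forward.

**Lemma 5.1.** *The operator $F_0:H_\Lambda^{1-s}\to\mathcal Y$ is injective, and its range is closed and of codimension $2n+n'$. The map $\theta\mapsto F_\theta$ is Lipschitz in operator norm near $0$.*

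*Proof.* If $F_0\nu=0$, then $\langle\nu,K\nu\rangle=0$, so $\nu=0$ by (6).

For $i=0,1$, let $K^{(i)}:H^{i-s}_{\Lambda_0}\to H^{i+s}(\Lambda_0)$ be convolution with $K_0$ followed by restriction. By (6) and the Lax–Milgram theorem, $K^{(0)}$ is an isomorphism. The derivative $\partial:H_{\Lambda_0}^{1-s}\to H_{\Lambda_0}^{-s}$ is injective, and its range consists of the distributions with zero mass on each interval. Its index is $-n$. The derivative $\partial:H^{1+s}(\Lambda_0)\to H^s(\Lambda_0)$ has index $n$. Since

$$\partial K^{(1)}=K^{(0)}\partial,$$

the operator $K^{(1)}$ is Fredholm of index $-2n$. The term $R$ is compact. Each isolated point adds one dimension to the domain, spanned by its Dirac mass, and two dimensions to $\mathcal Y$. Thus $F_0$ has index $-2n-n'$.

Finally, by (5), convolution with $K_0$ is a sum of multipliers in $S^{-2s}$ composed with translations by $0$ and $\pm A$. These translations commute with $\Phi_\theta$. The Lipschitz dependence follows from (A2). $\square$

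Let $X_0\subset C^\infty(J)$ be a subspace that $\Gamma$ maps isomorphically onto a complement of $\operatorname{ran}F_0$. For small $\theta$, the map $(\nu,x)\mapsto F_\theta\nu+\Gamma_\theta x$ is an isomorphism from $H_\Lambda^{1-s}\times X_0$ onto $\mathcal Y$. Consequently there is a unique projection $\pi_\theta:C^4(J)\to X_0$ such that

$$\Gamma_\theta(h-\pi_\theta h)\in\operatorname{ran}F_\theta\qquad\text{for all }h, \tag{18}$$

and $\theta\mapsto\pi_\theta$ is Lipschitz in operator norm.

For $M$ of finite type, let $\Lambda[M]$ be the union of the boundary arcs and of the isolated contact points charged by $\mu$. It contains $\operatorname{supp}\mu$. By Proposition 3.2(iii), it has no isolated point if $s\le3/2$.

**Proposition 5.2.** *For generic $M\in X$, if $M$ is of finite type, then no two points of $\partial\Lambda[M]$ are congruent modulo $A$.*

*Proof.* Fix $\Lambda$ as above with $d<2n+n'$. Since $\Gamma X$ is dense in $\mathcal Y$, we may take $X_0\subset X$. If $\Lambda[M]=\Phi_\theta(\Lambda)$, then $\Gamma_\theta g=0$, because $g'=0$ at each contact point. As $\mu\in H^{1-s}$, this implies $\pi_\theta m=0$.

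For small $r>0$, the set

$$\Sigma:=\{M\in X:\ \pi_\theta(M-z[u_d])=0\text{ for some }|\theta|\le r\}$$

is closed. For $x\in X_0$, we have $M+x\in\Sigma$ exactly when $x=-\pi_\theta m$ for some $|\theta|\le r$. These $x$ form a Lipschitz image of a $d$-dimensional ball. Since $d<\dim X_0$, the set $\Sigma$ is thin.

There are countably many choices for $n$, $n'$, the ordering of the components and the relations $t-t'=jA$ among boundary points. For each choice, the sets $\Phi_\theta(\Lambda)$ form a neighborhood of $\Lambda$ among the corresponding configurations. Countably many such neighborhoods cover all configurations with $d<2n+n'$. $\square$

### 5.2. Double zeros of the switching function

Fix a countable family of windows by taking all intervals with rational endpoints, all admissible $I$, and one cutoff for each choice.

**Proposition 5.3.** *For generic $M\in X$, the following holds. If $(m,\mu)$ is adapted to a window of this family, then $\Psi$ and $\Psi'$ have no common zero in $\overline{U''}$.*

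*Proof.* Fix a window. By Proposition 3.2(ii), the set $\mathcal D\subset X$ on which $(m,\mu)$ is adapted is closed. Apply (12) to differences of adapted pairs. It shows that $M\mapsto\Psi_M$ is continuous from $\mathcal D$ to $C^2(\overline{U''})$, and that

$$\|\Psi_M-\Psi_{\tilde M}-\mathcal P(M-\tilde M)\|_{C(\overline{U''})}\le C_1\|M-\tilde M\|_{H^s(J)}, \tag{19}$$

where $\mathcal Ph:=L_-^{-1}(\mathbf P\mathbf h)_0$.

Let $t_0\in\overline{U''}$. For $h\in C_c^\infty(U')$ we have $\mathcal Ph=L_+h$. Take $h^r(t)=r^s\phi((t-t_0)/r)$, with $\phi\in C_c^\infty(\mathbb R)$ and $D^s\phi(0)\ne0$. As $r\downarrow0$, we have $\|h^r\|_s\to0$, while $L_+h^r(t_0)$ has a nonzero limit. By density, there are $\psi\in X\setminus\{0\}$ and a compact interval $Q$, which is a neighborhood of $t_0$ in $\overline{U''}$, such that

$$|\mathcal P\psi|\ge(C_1+1)\|\psi\|_{H^s(J)}\quad\text{on }Q.$$

Let $\Sigma$ be the closed set of those $M\in\mathcal D$ for which $\Psi_M$ has a double zero in $Q$. Fix $M\in X$ and a compact range of parameters $\lambda$. Suppose that $M+\lambda\psi$ and $M+\tilde\lambda\psi$ belong to $\Sigma$, with double zeros $t$ and $\tilde t$. By (19) and Taylor's formula,

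$$|\lambda-\tilde\lambda|\,\|\psi\|_{H^s(J)}\le|\Psi_{M+\lambda\psi}(\tilde t)|\le C|t-\tilde t|^2.$$

Divide $Q$ into $n$ equal intervals. The parameters in question are then covered by $n$ sets of diameter $O(n^{-2})$, so they form a null set. Thus $\Sigma$ is thin. Finitely many intervals $Q$ cover $\overline{U''}$, and the result follows. $\square$

## 6. Chattering

### 6.1. The obstruction to finitely many junction points

**Theorem 6.1.** *Assume (H1)–(H3). For generic $M\in X$, the following holds. If $A,T\notin\mathcal C$ and*

$$t,\ t+A,\ \dots,\ t+NA\in\operatorname{int}\mathcal C\qquad\text{for some }t, \tag{20}$$

*then the optimal trajectory has infinitely many junction points.*

*Proof.* Let $M$ satisfy the conclusions of Propositions 5.2 and 5.3. Suppose that it is of finite type and that (20) holds. Let $t^*$ be the supremum of the times $t$ in (20).

Each of $t^*,\dots,t^*+NA$ is either interior to a boundary arc or an exit point. They cannot all be interior. Thus $\tau:=t^*+iA$ is an exit point for some $0\le i\le N$. By Proposition 5.2, the other $N$ points are interior.

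Let $I\ni0$ be the largest set of consecutive integers such that $\tau+jA\in\operatorname{int}\mathcal C$ for $j\in I\setminus\{0\}$. If $i<N$, then $1\in I$. If $i=N$, then $-N\in I$.

By maximality of $I$ and Proposition 5.2, the points $\tau+(j_--1)A$ and $\tau+(j_++1)A$ do not belong to $\Lambda[M]$. Hence $(m,\mu)$ satisfies the assumptions of Proposition 4.2 for a small window of the countable family, with $\tau\in U''$.

We obtain $\Psi(\tau)=0$. Proposition 5.3 gives $\Psi'(\tau)\ne0$. Since $g\ge0$, (15) gives $\Psi'(\tau)>0$. Choose $j\in\{1,-N\}\cap I$. By (14) and Lemma 4.3(i), near $\tau+jA$ the multiplier has either a negative atom or a density that is essentially unbounded below. This contradicts $\mu\ge0$. $\square$

**Corollary 6.2.** *Assume (H1)–(H3). For generic $M\in X$, if $M$ is of finite type, then $\mathcal C$ has measure at most $NA$ in every interval of length $(N+1)A$. In particular, no boundary arc is longer than $NA$.*

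*Proof.* We have $\sum_{j=0}^N\mathbf 1_{\operatorname{int}\mathcal C}(t+jA)\le N$ for all $t$. Integrate over an interval of length $A$. $\square$

### 6.2. An open set of bounds

We next show that (20) is robust. A perturbation may open gaps in a long arc, but some of the times in (20) remain interior to the contact set.

**Theorem 6.3.** *Assume (H1)–(H3). Let $\bar M\in C^\infty(J)$ be of finite type, with a boundary arc longer than $NA$. Suppose that the support of its multiplier is the whole contact set. Then $\bar M$ has an open neighborhood $\mathcal O$ in $C^\infty(J)$ on which $A,T\notin\mathcal C$ and (20) holds. Consequently, for generic $M$ in the nonempty open set $\mathcal O\cap X$, the optimal trajectory has infinitely many junction points.*

*Such bounds $\bar M$ exist whenever $T>(N+1)A$.*

*Proof.* For the last assertion, take $[\tau_1,\tau_2]\subset(A,T)$ of length greater than $NA$. Choose a smooth $\bar g\ge0$ vanishing exactly on this interval, and a smooth density $\bar\mu\ge0$ positive exactly in its interior. Then $\bar m:=\bar g-K\bar\mu$ is smooth, and (7) holds.

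Now let $\bar M$ be as in the statement. Choose $t_0$, not congruent modulo $A$ to any junction point, such that $t_0$ and $t_0+NA$ lie in the long arc. Let $I\supset\{0,\dots,N\}$ be the largest set of consecutive integers for which all $t_0+jA$ are contact points.

Take a window with $t_0\in U''$, so small that $\bar{\mathbf g}=0$ and $\bar g>0$ on $(\overline U+jA)\cap J$ for $j=j_--1$ and $j=j_++1$. By (9) and Lemma 4.1, $\bar f_j$ is the smooth density of $\bar\mu(\cdot+jA)$ on $U'$. It is positive on a dense open set. Moving $t_0$ slightly, we may assume $\bar f_j(t_0)>0$ for all $j\in I$.

Let $M$ be close to $\bar M$. By Proposition 3.2(ii), $A,T\notin\mathcal C$, the pair $(m,\mu)$ is adapted, and $\|\mathbf g\|_s$ is as small as we wish. By (10), there are fixed $r,c_1>0$ such that

$$f_j\ge2c_1\quad\text{on }[t_0-2r,t_0+2r]\subset U'',\qquad j\in I.$$

We prove that $\mathbf g=0$ on $[t_0-r,t_0+r]$.

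Put $r_n:=r(1+2^{-n})$. Choose cutoffs $0\le\eta_n\le1$, supported in $|t-t_0|\le r_{2n}$ and equal to one for $|t-t_0|\le r_{2n+1}$, with $|\eta_n^{(i)}|\le C_i4^{ni}$. With $|\mathbf g|:=\sum_jg_j$, define

$$e_n:=\|\eta_n\mathbf g\|_s^2+\int\eta_n^2|\mathbf g|\,dt.$$

Write $\eta:=\eta_{n+1}$ and $\tilde{\mathbf g}:=\eta_n^2\mathbf g$, so that $\eta\tilde{\mathbf g}=\eta\mathbf g$. Complementarity and (9) give

$$0=\langle\mathbf f+\mathbf P(\mathbf g-\tilde{\mathbf g}),\eta^2\mathbf g\rangle+\langle\mathbf P(\eta\mathbf g),\eta\mathbf g\rangle+\langle[\eta,\mathbf P]\tilde{\mathbf g},\eta\mathbf g\rangle. \tag{21}$$

Decompose $1-\eta_n^2=(1-\eta_0^2)+\sum_{i<n}(\eta_i^2-\eta_{i+1}^2)$. The $i$-th summand is supported at distance at least $r4^{-i-2}$ from $\operatorname{supp}\eta$. The kernel of $\mathbf P$ is $O(|x|^{-1-2s})$ off the origin. Therefore, on $\operatorname{supp}\eta$,

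$$|\mathbf P(\mathbf g-\tilde{\mathbf g})|\le C\|\mathbf g\|_{L^1}+\sum_{i<n}C^{i+1}e_i. \tag{22}$$

Suppose that the right-hand side is at most $c_1$. Then (8), (21), the commutator estimate (A2) and Young's inequality give $e_{n+1}\le C^{n+1}\|\tilde{\mathbf g}\|_{s-1}^2$. By interpolation and the embedding $L^1\subset H^{-1}$,

$$\|\tilde{\mathbf g}\|_{s-1}^2\le C\|\tilde{\mathbf g}\|_s^{2s/(s+1)}\|\tilde{\mathbf g}\|_{L^1}^{2/(s+1)}.$$

Enlarging $C>1$, we obtain

$$e_{n+1}\le C^{n+1}e_n^{1+1/(s+1)}. \tag{23}$$

Fix $C_2\ge\max(2C,C^{s+1})$. Then fix $e_*>0$ with $CC_2e_*^{1/(s+1)}\le1$ and $4Ce_*\le c_1$. For $M$ close enough to $\bar M$, we have $e_0\le e_*$ and $C\|\mathbf g\|_{L^1}\le c_1/2$.

If $e_i\le e_*C_2^{-i}$ for all $i\le n$, then the right-hand side of (22) is at most $c_1$, and (23) gives the same bound for $i=n+1$. Thus $e_n\to0$ and $\mathbf g=0$ on $[t_0-r,t_0+r]$. This proves (20), and Theorem 6.1 applies. $\square$

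## 7. Stable boundary arcs

We finally show that, under (H4), neither the number $N$ nor condition (H3) can be improved.

**Theorem 7.1.** *Assume (H1), (H2) and (H4). Let $\Lambda=[\tau_1,\tau_2]\subset(A,T)$ have a length that is not a multiple of $A$. Suppose that*

$$\tau_2-\tau_1<NA\qquad\text{or}\qquad N\delta>s-1.$$

*Then, for every $r>0$, there is a nonempty open set of $M\in X$ for which the contact set is a single interval whose endpoints are within $r$ of $\tau_1$ and $\tau_2$.*

*Proof.* We use the notation of Section 5.1, with $d=2$, and set $\Lambda_\theta:=\Phi_\theta(\Lambda)=[\tau_1+\theta_1,\tau_2+\theta_2]$.

*Step 1: a family of solutions.* Take $I=\{-\lfloor(\tau_2-\tau_1)/A\rfloor,\dots,0\}$. Choose $\psi\in C_c^\infty(\mathbb R)$ with $\psi(x)=x$ near $0$, and define

$$v:=L_+^{-1}(\psi\mathbf 1_{x>0}),\qquad \varsigma_0:=-L_-(\psi\mathbf 1_{x<0})=P_{00}v-L_-\psi,\qquad \varsigma_j:=P_{j0}v\quad(j<0).$$

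The function $v$ vanishes for $x\le0$, and $v(x)\sim cx^{s+1}$ as $x\downarrow0$, with $c>0$. The function $\varsigma_0$ vanishes for $x>0$. Each $\varsigma_j$ belongs to $H^{1-s}$, is smooth off $0$, and differs from $\sigma_j$ by a bounded function. Moreover, $(\mathbf K\boldsymbol\varsigma)_0-v$ is smooth, and so is $(\mathbf K\boldsymbol\varsigma)_j$ for $j<0$.

Let $\chi_0$ be a cutoff with small support, equal to one near $0$. Put $\varsigma(x):=\sum_{j\in I}(\chi_0\varsigma_j)(x-jA)$, and define

$$\mu_\theta(t):=\varsigma(t-\tau_2-\theta_2)+\varsigma(\tau_1+\theta_1-t)+\phi(t),$$

$$v_\theta(t):=v(t-\tau_2-\theta_2)+v(\tau_1+\theta_1-t).$$

By Lemma 4.3(ii), we can fix $\phi\in C_c^\infty(\tau_1,\tau_2)$ so that, for small $\theta$, the density $\mu_\theta$ is supported in $\Lambda_\theta$ and is at least one there.

By (5) and the evenness of $K_0$, the function $v_\theta-K\mu_\theta$ is smooth in a fixed neighborhood of $\Lambda$. It is jointly smooth in $(t,\theta)$ there, since $\theta$ acts by translations and $R$ has a smooth kernel. Set

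$$m_\theta:=\chi_1(v_\theta-K\mu_\theta)+(1-\chi_1)C.$$

Here $0\le\chi_1\le1$ equals one near $\Lambda$ and is supported in a sufficiently small neighborhood of it, and $C$ is a large constant. Then $\theta\mapsto m_\theta\in C^\infty(J)$ is smooth. The function $g_\theta:=m_\theta+K\mu_\theta$ vanishes on $\Lambda_\theta$ and satisfies

$$g_\theta(t)\ge c\operatorname{dist}(t,\Lambda_\theta)^{s+1},\qquad t\in J. \tag{24}$$

*Step 2: adjustment of the endpoints.* Let $x_i:=\partial_{\theta_i}m_\theta|_{\theta=0}$ and $\nu^i:=\partial_{\theta_i}\mu_\theta|_{\theta=0}\in H_\Lambda^{-s}$. Differentiation gives $x_i+K\nu^i=0$ on $\Lambda$.

Since $|\hat\varsigma_0(\omega)|\sim c|\omega|^{s-2}$, the distribution $\nu^i$ is not in $H^{1-s}$ near $\tau_i$. It vanishes near the other endpoint. Hence no nontrivial combination of $\nu^1,\nu^2$ belongs to $H^{1-s}$. By the uniqueness in $H_\Lambda^{-s}$ implied by (6), no nontrivial combination of $\Gamma x_1,\Gamma x_2$ belongs to $\operatorname{ran}F_0$.

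By Lemma 5.1, we may therefore take $X_0=\operatorname{span}(x_1,x_2)\simeq\mathbb R^2$ in (18). As $\pi_\theta m_\theta=0$,

$$\pi_\theta m=\pi_\theta(m-m_\theta)=-\theta+O\big(|\theta|^2+\|m-m_0\|_{C^4}\big).$$

For $m$ close to $m_0$, Brouwer's theorem applied to $\theta\mapsto\theta+\pi_\theta m$ gives $\theta=O(\|m-m_0\|_{C^4})$ with $\pi_\theta m=0$. Put $h:=m-m_\theta$. There is then $\nu\in H^{1-s}_{\Lambda_\theta}$ such that

$$g^h:=h+K\nu=0\quad\text{on }\Lambda_\theta.$$

*Step 3: the sign conditions.* Let $m\to m_0$ in $C^\infty(J)$. Then $h\to0$ in $C^\infty(J)$. Since $\langle\nu,g^h\rangle=0$, (6) gives $\|\nu\|_{-s}\to0$.

Apply Proposition 4.2 to $(h,\nu)$ at the right endpoint of $\Lambda_\theta$, and its time reflection at the left endpoint. Near these endpoints and their echoes in $\Lambda_\theta$, the density of $\nu$ is $o(1)\sigma_j+o(1)$ in the local variable. There $\mu_\theta\ge1$ and $\mu_\theta-\sigma_j$ is bounded, so $|\sigma_j|\le C\mu_\theta$.

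Near any other point of $\Lambda$, use a window containing all its translates by multiples of $A$ that lie in $\Lambda$. In that window (9) reduces to $\boldsymbol\nu=\mathbf f$, and Lemma 4.1 gives $\nu=o(1)$ locally uniformly. By compactness,

$$|\nu|\le o(1)\,\mu_\theta\quad\text{on }\Lambda_\theta.$$

Similarly, (13), (24) and the uniform convergence $g^h\to0$ give $|g^h|\le o(1)\,g_\theta$ on $J$.

Thus, for $m$ in a neighborhood of $m_0$, the pair $(\mu_\theta+\nu,\ g_\theta+g^h)$ solves (7), and its contact set is exactly $\Lambda_\theta$. The corresponding neighborhood of $M=m_0+z[u_d]$ meets $X$ by density. $\square$

*Remark 7.2.* Sharpness is not proved here for $s=2$, or for $p\ne q$ with $1/(s-1)\in\mathbb N$. Theorems 6.1 and 6.3 do not describe the rate at which the junction points accumulate.

## Appendix A. Standard facts on Fourier multipliers

We use $\hat v(\omega)=\int v(x)e^{-i\omega x}dx$, and $\|\cdot\|_r$ is the norm of $H^r=H^r(\mathbb R)$. The class $S^r$ consists of the smooth functions $P$ with $|P^{(i)}(\omega)|\le C_i(1+|\omega|)^{r-i}$ for all $i$. In a formula, $S^r$ stands for an element of this class. For the following facts see [11, Section 18.1], [17, Chapter VI] and [14, Chapter 3].

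**(A1)** A multiplier $P\in S^r$ maps $H^{r'}$ to $H^{r'-r}$. Its kernel is smooth off the origin and rapidly decreasing, with all derivatives. The kernel is $O(|x|^{-1-r})$ off the origin if $r>-1$, integrable if $r<0$, and bounded if $r<-1$. In particular, $P$ is *pseudolocal*: the $C^n$ norm of $Pv$ on a compact set is bounded by a $C^{n'}$ norm of $v$ on a neighborhood, plus any fixed global Sobolev norm of $v$. For $0<\varepsilon<1$, the class $S^{-\varepsilon}$ consists exactly of the Fourier transforms of the functions $v$, smooth off $0$, such that

$$|v^{(i)}(x)|\le C_{i,n}|x|^{\varepsilon-1-i}(1+|x|)^{-n}\qquad\text{for all }i,n.$$

**(A2)** For $P\in S^r$ and $\eta\in C_c^\infty(\mathbb R)$, the commutator $[\eta,P]$ maps $H^{r'}$ to $H^{r'-r+1}$. Its norm is bounded by a constant times a fixed $C^n$ norm of $\eta$. If $\Phi_\theta$ is a smooth family of diffeomorphisms, then $\Phi_\theta^*P(\Phi_\theta)_*$ is locally a smooth family of pseudodifferential operators of order $r$. It is therefore locally Lipschitz in $\theta$ in the corresponding Sobolev operator norms.

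**(A3)** For a closed set $\Lambda$, let $H^r_\Lambda$ be the subspace of $H^r$ of distributions supported in $\Lambda$. If $\Lambda$ is a finite union of compact intervals of positive length, let $H^r(\Lambda)$ be the space of restrictions to its interior, with the quotient norm. In this case $C_c^\infty(\operatorname{int}\Lambda)$ is dense in $H_\Lambda^r$, whose dual is $H^{-r}(\Lambda)$.

**(A4)** For $\gamma>0$ and $\phi\in C_c^\infty(\mathbb R)$, the Fourier transform of $(\pm x)_+^{\gamma-1}\phi(x)$ equals $\Gamma(\gamma)\phi(0)(\pm i\omega)^{-\gamma}+S^{-\gamma-1}$ for $|\omega|\ge1$. Here $\Gamma$ is Euler's function. Conversely, for $0<\gamma<1$ and $\pm x>0$,

$$\operatorname{Re}\int_0^\infty e^{i\varphi}e^{i\omega x}\omega^{-\gamma}d\omega=\Gamma(1-\gamma)\,|x|^{\gamma-1}\sin\Big(\frac{\pi\gamma}2\mp\varphi\Big).$$

For $\gamma=1$, the corresponding integral over $(1,\infty)$ equals $\cos\varphi\,\log(1/|x|)+O(1)$ as $x\to0$.

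The next lemma is a form of the classical Wiener–Hopf factorization; see [8].

**Lemma A.1.** *Let $L$ be a positive even symbol with $L=L_0^2(1+\omega^2)^s(1+S^{-\varepsilon})$, where $L_0>0$, $s>1$ and $0<\varepsilon<1$. Then $L=L_+L_-$, with*

$$L_\pm=L_0(1\pm i\omega)^s(1+S^{-\varepsilon}).$$

*The kernels of $L_\pm$ and $L_\pm^{-1}$ are real and supported in $\pm x\ge0$. The kernel $\ell$ of $L_+^{-1}$ satisfies $\ell(x)\sim x^{s-1}/(L_0\Gamma(s))$ as $x\downarrow0$.*

*Proof.* Write $L=L_0^2(1+\omega^2)^se^{\hat v}$, with $v$ real and $\hat v\in S^{-\varepsilon}$. By (A1), the functions $v_\pm:=v\mathbf 1_{\pm x>0}$ are integrable and $\hat v_\pm\in S^{-\varepsilon}$. Set $L_\pm:=L_0(1\pm i\omega)^se^{\hat v_\pm}$.

Expanding the exponential shows that $e^{\hat v_\pm}-1$ and $e^{-\hat v_\pm}-1$ are transforms of integrable functions supported in $\pm x\ge0$. This gives the support properties. In particular, $\ell=\ell_0+\ell_0*v_1$, where $\ell_0(x)=x_+^{s-1}e^{-x}/(L_0\Gamma(s))$ and $v_1\in L^1(0,\infty)$. The second term is $o(x^{s-1})$ as $x\downarrow0$. $\square$
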